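# A CUBE-ROOT LAW FOR THE HERMITIAN AND SKEW-HERMITIAN SPLITTING ITERATION ON STABILIZED SADDLE-POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the Poisson equation in div-grad form, the optimized stationary Hermitian/skew-Hermitian splitting iteration has convergence factor $1-O(h^{1/2})$. We show that the same iteration attains $1-O(h^{1/3})$ on an equivalent system, in which a fraction of order $h^{4/3}$ of the Laplacian is moved into the (2,2) block. We give explicit parameters and the sharp leading constant for this family of systems, and extend the rate to any well-conditioned positive definite (1,1) block. With one scalar shift per block, the exponent $1/3$ cannot be lowered by any constant-coefficient discretization with one pressure unknown per cell whose gradient and stabilization have bounded stencils and annihilate constants. If the (2,2) block is zero, the limit is $1/2$. Both limits hold for every positive semidefinite (1,1) symbol and any number of flux unknowns.

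*AMS subject classification:* 65F10, 65N22.

*Key words:* HSS iteration, saddle-point problems, pressure stabilization, Fourier analysis, lower bounds.

## 1 Introduction.

Mixed discretizations of second order elliptic equations lead to linear systems

$$\begin{bmatrix}A&B^*\\-B&O\end{bmatrix}\begin{bmatrix}u\\p\end{bmatrix}=\begin{bmatrix}f\\-g\end{bmatrix},\tag{1.1}$$

with $A\in\mathbb C^{n\times n}$ Hermitian positive definite and $B\in\mathbb C^{m\times n}$ of rank $m$. We call $u$ the flux and $p$ the pressure. Let $k_{\min}$ and $k_{\max}$ be the extreme singular values of $B$, and put $\kappa=k_{\max}/k_{\min}$. For the Poisson equation in div-grad form on a mesh of size $h$, we have $A=I$ and $\kappa$ is of order $1/h$.

The Hermitian/skew-Hermitian splitting (HSS) iteration is due to Bai, Golub and Ng [3]. Benzi and Golub [6] proved its convergence for saddle-point systems, allowing a semidefinite (2,2) block. Benzi, Gander and Golub [5] optimized its parameter for the Poisson equation and obtained the convergence factor $1-O(h^{1/2})$. With separate shifts for the two blocks, the optimum found by Bai and Golub [2] is $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ for this problem. This improves the constant but not the exponent, and it is the best result known to us for the stationary iteration with scalar shifts.

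We ask how far the exponent can be lowered by writing the problem differently while keeping the iteration. For $0<\varepsilon<1/\lambda_{\max}(A)$, put $A_\varepsilon=A(I-\varepsilon A)^{-1}$. The substitution $\hat u=u-\varepsilon(f-B^*p)$ shows that (1.1) is equivalent to

$$\begin{bmatrix}A_\varepsilon&B^*\\-B&\varepsilon BB^*\end{bmatrix}\begin{bmatrix}\hat u\\p\end{bmatrix}=\begin{bmatrix}f\\ \varepsilon Bf-g\end{bmatrix}.\tag{1.2}$$

No unknowns are added and no consistency error is made.

In Section 3 we take $A=I$ and show that the optimized factor for (1.2), over the frequency interval $[k_{\min},k_{\max}]$, is

$$1-(16/\kappa)^{1/3}+O(\kappa^{-2/3}).$$

Section 4 gives the same exponent for any well-conditioned $A$. Section 5 contains the lower bounds. For constant coefficients, one pressure per cell, and bounded stencils that annihilate constant pressures, the best exponent is $1/3$ with stabilization and $1/2$ without it. For variable coefficients we bound the number of steps needed to halve the error, in the norm in which HSS is a contraction. In that sense we also show that no diagonal scaling improves the exponent of [5] for the standard Dirichlet grid problem in two or more dimensions.

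Stabilizing terms of this kind are familiar. Brezzi and Pitkäranta [7] use a pressure Laplacian with a coefficient of order $h^2$, and the formulation of Masud and Hughes [9] corresponds to $\varepsilon=1/2$. We shall see that neither size of $\varepsilon$ improves the exponent. The closest earlier idea is the use of numerical viscosity to restore high-frequency damping in discretized wave equations; see Ervedoza and Zuazua [8].

Our lower bounds concern the stationary, unrelaxed iteration with exact inner solves. They do not cover Krylov acceleration, which can give $h$-independent convergence [5], or the preconditioned and regularized variants in [1, 4].

## 2 The HSS iteration for stabilized systems.

Consider $\mathcal A\mathbf x=\mathbf b$, where

$$\mathcal A=\mathcal H+\mathcal S,\qquad \mathcal H=\begin{bmatrix}A&O\\O&C\end{bmatrix},\qquad \mathcal S=\begin{bmatrix}O&B^*\\-B&O\end{bmatrix},$$

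and $A$, $C$ are Hermitian positive semidefinite. For a positive diagonal matrix $\Lambda$, the iteration reads

$$\begin{cases}(\Lambda+\mathcal H)\mathbf x^{\ell+\frac12}=(\Lambda-\mathcal S)\mathbf x^\ell+\mathbf b,\\ (\Lambda+\mathcal S)\mathbf x^{\ell+1}=(\Lambda-\mathcal H)\mathbf x^{\ell+\frac12}+\mathbf b.\end{cases}\tag{2.1}$$

Unless stated otherwise, $\Lambda=\operatorname{diag}(\alpha I_n,\beta I_m)$. The method of [5] has $\beta=\alpha$, and other values of $\beta$ amount to rescaling the pressure.

Write

$$\varphi(x)=\frac{1-x}{1+x},\qquad \mathcal H_\Lambda=\Lambda^{-1/2}\mathcal H\Lambda^{-1/2},\qquad \mathcal S_\Lambda=\Lambda^{-1/2}\mathcal S\Lambda^{-1/2}.$$

Each step multiplies the weighted error $\Lambda^{-1/2}(\Lambda+\mathcal S)(\mathbf x^\ell-\mathbf x)$ by

$$\mathcal T=\varphi(\mathcal H_\Lambda)\,\varphi(\mathcal S_\Lambda).\tag{2.2}$$

The first factor is a Hermitian contraction and the second is unitary, so $\|\mathcal T\|\le1$ in the Euclidean norm. Besides the spectral radius $\rho(\mathcal T)$ we use the *halving time*

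$$N(\mathcal T)=\min\{\ell:\ \|\mathcal T^\ell\|\le 1/2\},$$

which is infinite if there is no such $\ell$.

For (1.2), the second half-step reduces to a system with matrix $BB^*+\alpha\beta I$. The first requires a solve with $\varepsilon BB^*+\beta I$ and an application of

$$(A_\varepsilon+\alpha I)^{-1}=(I-\varepsilon A)\big((1-\varepsilon\alpha)A+\alpha I\big)^{-1}.$$

The vector $\mathcal H\mathbf x^{\ell+1/2}$ is available from the first equation of (2.1), so $A_\varepsilon$ is never formed.

## 3 Analysis at the continuous level.

Let $A=I$ and $0<\varepsilon<1$ in (1.2). Following [5], we take a Fourier transform and let $k$ be the modulus of the frequency. For a discrete problem, the singular value decomposition of $B$ gives the same reduction. In a suitable orthonormal basis, the blocks belonging to $k$ are

$$\mathcal H_\Lambda=\begin{bmatrix}a&0\\0&d\end{bmatrix},\qquad \mathcal S_\Lambda=\sqrt s\begin{bmatrix}0&1\\-1&0\end{bmatrix},$$

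where

$$a=\frac1{(1-\varepsilon)\alpha},\qquad s=\frac{k^2}{\alpha\beta},\qquad d=\nu s,\qquad \nu=\varepsilon\alpha.$$

Any positive values of $a$ and $\nu$ can be obtained by taking

$$\alpha=1/a+\nu,\qquad \varepsilon=\nu/\alpha.\tag{3.1}$$

The matrix $\varphi(\mathcal S_\Lambda)$ is a rotation whose angle has cosine $\varphi(s)$. The block of $\mathcal T$ therefore has the characteristic polynomial

$$\chi(\lambda)=\lambda^2-\big(\varphi(a)+\varphi(d)\big)\varphi(s)\,\lambda+\varphi(a)\varphi(d).\tag{3.2}$$

Let $\rho(k)$ be the largest modulus of its zeros. The quantity to be determined is

$$\rho^*=\inf_{\alpha,\beta>0,\ 0<\varepsilon<1}\ \ \max_{k_{\min}\le k\le k_{\max}}\rho(k).\tag{3.3}$$

Divergence-free fluxes contribute the further eigenvalue $\varphi(a)$. For the parameters chosen below it is the square of our bound on $\rho(k)$, so the results hold in every dimension.

The exponent can be explained as follows. The rotation moves pressure error into the flux, where it is damped. This yields a factor $1-\delta$ on a frequency band whose endpoints have ratio about $\delta^{-2}$. The block $d$ damps the pressure directly, on a band of ratio about $\delta^{-1}$. Placed side by side, the two bands cover a ratio of about $\delta^{-3}$.

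Three lemmas make this precise. For $0<t<1$, we always define $\tau\in(0,1)$ by $t=2\tau/(1+\tau^2)$.

LEMMA 3.1. *Let $0<t<1$. Then $\rho(k)\le\varphi(t)$ if and only if*

$$|\varphi(a)\varphi(d)|\le\varphi(t)^2,\tag{3.4}$$
$$(a-t)(d-t)+s(1-at)(1-dt)\ge0,\tag{3.5}$$
$$(1-at)(1-dt)+s(a-t)(d-t)\ge0.\tag{3.6}$$

PROOF. A real monic quadratic $\chi$ has both zeros in $|\lambda|\le\varrho$ exactly when $|\chi(0)|\le\varrho^2$ and $\chi(\pm\varrho)\ge0$. Take $\varrho=\varphi(t)$ and use

$$(1+s)\chi(\lambda)=(\lambda-\varphi(a))(\lambda-\varphi(d))+s(\lambda+\varphi(a))(\lambda+\varphi(d)),$$

together with

$$\varphi(t)-\varphi(x)=\frac{2(x-t)}{(1+t)(1+x)},\qquad \varphi(t)+\varphi(x)=\frac{2(1-xt)}{(1+t)(1+x)}.\qquad\square$$

LEMMA 3.2. *Let $0<t<1$ and*

$$a=\frac{2t}{1+t^2},\qquad \nu=t\tau^2.\tag{3.7}$$

*Then $\varphi(a)=\varphi(t)^2$, and $\rho(k)\le\varphi(t)$ whenever $t^2\le s\le(t\tau)^{-2}$.*

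PROOF. The first assertion is a direct calculation, and it implies (3.4). Since $a-t=t(1-at)>0$, condition (3.5) becomes $s(1-dt)\ge t(t-d)$. We have $d\le1/t$, so

$$s(1-dt)\ge t^2(1-dt)\ge t(t-d).$$

Condition (3.6) becomes $1-dt+d(d-t)/\tau^2\ge0$, and its left side equals $(d-\tau)^2/\tau^2$. $\square$

The next lemma shows that other parameters cannot do appreciably better.

LEMMA 3.3. *Let $0<t\le\frac12$ and $w_0=t\tau(1-t^2)$. Suppose that $\rho(k)\le\varphi(t)$ on $[k_{\min},k_{\max}]$ for some $\alpha,\beta,\varepsilon$. Then either $\kappa\le3/t^2$, or there is a number $W$ such that*

$$\kappa t\le W\le w_0+\frac1{w_0},\qquad \frac13\le\varepsilon(1-\varepsilon)W^2\le3.\tag{3.8}$$

PROOF. The variable $d$ runs through an interval $J=[d_0,\kappa^2d_0]$, and $s=d/\nu$. Replacing $a,d,s,\nu$ by their reciprocals preserves (3.2), the ratio of the endpoints of $J$, and the quantity

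$$a\nu+2+\frac1{a\nu}=\frac1{\varepsilon(1-\varepsilon)}.\tag{3.9}$$

We may thus assume $a\le1$. If $a\le t$, then (3.4) gives $J\subset[t,1/t]$, so $\kappa\le1/t$.

Let $t<a\le1$, and put

$$X=\frac{a-t}{1-at}\in(0,1],\qquad y=\sqrt{\nu/X},\qquad w=yX\le y.$$

Conditions (3.5) and (3.6) say that, for $d\in J$,

$$td^2-(1+w^2)d+tw^2\le0,\qquad d^2-t(1+y^2)d+y^2\ge0.\tag{3.10}$$

The first inequality implies

$$\frac{tw^2}{1+w^2}\le d\le\frac{1+w^2}{t}\qquad(d\in J).\tag{3.11}$$

Moreover, $\varphi(a)=\varphi(t)\varphi(X)$ and $\varphi(X)\varphi(d_0)=\varphi\big((X+d_0)/(1+Xd_0)\big)$. Hence (3.4) yields

$$X+d_0\ge t.\tag{3.12}$$

Suppose first that the second quadratic in (3.10) has two distinct real zeros. The larger is at least $t(1+y^2)/2$, the smaller is at most $2y^2/(t(1+y^2))$, and $J$ lies on one side of the open interval between them.

If $J$ lies to the right, (3.11) gives $\kappa^2\le2/t^2$. If it lies to the left, we obtain both $\kappa^2\le2/(tX)^2$ and $\kappa^2\le2/(td_0)$. By (3.12), one of $X$ and $d_0$ is at least $t/2$, so $\kappa^2\le8/t^4$.

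If that quadratic does not have two distinct real zeros, then $\tau\le y\le1/\tau$. When $X<t-t^3$, we have $w\le t/\tau\le2$ and $d_0>t^3$, so (3.11) gives $\kappa^2\le5/t^4$.

It remains to consider $\tau\le y\le1/\tau$ and $X\ge t-t^3$. Then $w_0\le w\le1/w_0$. With $W=w+1/w$, the first part of (3.8) follows from (3.11). Finally, $X\le a\le X+t\le3X$ and $w^2=\nu X$, so $w^2\le a\nu\le3w^2$. The second part now follows from (3.9). $\square$

THEOREM 3.4. *Let $A=I$ and $\kappa>1$, and let $t\in(0,1)$ be the unique solution of $t^2\tau=1/\kappa$. Choose $\alpha$ and $\varepsilon$ by (3.7) and (3.1), and set $\beta=k_{\min}^2/(\alpha t^2)$. Then the HSS iteration for (1.2) has convergence factor at most $\varphi(t)$. As $\kappa\to\infty$, these parameters are optimal in (3.3) up to $O(1/\kappa)$:*

$$\rho^*=\varphi(t)+O(\kappa^{-1})=1-\Big(\frac{16}{\kappa}\Big)^{1/3}+O(\kappa^{-2/3}).$$

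PROOF. With this choice $s$ ranges over $[t^2,(t\tau)^{-2}]$, and Lemma 3.2 applies. Since $\tau=\frac t2(1+O(t^2))$, we have $t=(2/\kappa)^{1/3}+O(1/\kappa)$.

Let $\kappa$ be large, and suppose that some parameters give a factor at most $\varphi(t_1)$, where $t\le t_1\le\frac12$. Apply Lemma 3.3 with $t_1$. Its first alternative is impossible, because $t_1^{-2}=O(\kappa^{2/3})$. The second gives $\kappa t_1^3\le2+O(t_1^2)$, and hence $t_1\le(2/\kappa)^{1/3}+O(1/\kappa)$. In particular $t_1=\frac12$ is excluded, so no factor below $\varphi(\frac12)$ occurs either. $\square$

COROLLARY 3.5. *Let $k_{\max}=\pi/h$ and keep $k_{\min}$ fixed. As $h\to0$, the parameters of Theorem 3.4 satisfy*

$$t\sim\Big(\frac{2k_{\min}h}{\pi}\Big)^{1/3},\qquad \alpha\sim\frac1{2t},\qquad \beta\sim\frac{2k_{\min}^2}{t},\qquad \varepsilon\sim\frac{t^4}2,$$

*and $\rho^*=1-(16k_{\min}h/\pi)^{1/3}+O(h^{2/3})$.*

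*If $k_{\min}>\frac12$ and $h$ is sufficiently small, a single shift suffices for this exponent. Taking $t=k_{\max}^{-1/3}$ in (3.7) and (3.1), with $\beta=\alpha$, gives a convergence factor at most*

$$\frac{k_{\max}^{1/3}-1}{k_{\max}^{1/3}+1}.\tag{3.13}$$

PROOF. The first part follows by expansion. For the second, $\alpha t\to\frac12$, so $s\ge t^2$ for small $h$. Also $\alpha\ge(1+t^2)/(2t)$ and $\tau\le t(1+t^2)/2$, whence $\alpha/(t\tau)\ge t^{-3}=k_{\max}$. Thus $s\le(t\tau)^{-2}$, and Lemma 3.2 applies. $\square$

COROLLARY 3.6. *Put $\bar\varepsilon=\varepsilon(1-\varepsilon)$, and let $\varrho$ be the maximum of $\rho(k)$ on $[k_{\min},k_{\max}]$. For all $\alpha,\beta>0$, with an absolute constant $c_0$,*

$$1-\varrho\le c_0\max\Big\{\kappa^{-1/2},\ \min\big\{\bar\varepsilon^{1/4},\ \kappa^{-1}\bar\varepsilon^{-1/2}\big\}\Big\}.$$

PROOF. We may assume $\varrho<1$. Apply Lemma 3.3 with $t=\min\{\frac12,\varphi(\varrho)\}$, for which $1-\varrho\le2t$. The first alternative gives $t=O(\kappa^{-1/2})$. The second gives $\kappa t\le(3/\bar\varepsilon)^{1/2}$ and $\bar\varepsilon^{-1/2}=O(t^{-2})$. $\square$

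Thus an improvement on the order $h^{1/2}$ requires $h^2\ll\bar\varepsilon\ll h$, and the order $h^{1/3}$ requires $\bar\varepsilon$ of order $h^{4/3}$.

Table 3.1 shows the size of the gain for $k_{\min}=\pi/2$ and $k_{\max}=\pi/h$. Its entries are evaluations of the formulas, not results of experiments.

| $h$ | (1.1), one shift [5] | (1.1), two shifts [2] | (1.2), bound (3.13) | (1.2), Theorem 3.4 |
|---|---|---|---|---|
| 1/25 | 0.852 | 0.752 | 0.621 | 0.494 |
| 1/100 | 0.923 | 0.868 | 0.744 | 0.647 |
| 1/800 | 0.972 | 0.951 | 0.863 | 0.806 |

Table 3.1: Convergence factors for the original and the stabilized system.

## 4 Variable coefficients.

When $A$ does not commute with $B^*B$, the frequencies are coupled. We replace the computation of eigenvalues by a resolvent estimate. The following lemma is a discrete form of the Gearhart–Prüss argument; cf. [10].

LEMMA 4.1. *Suppose that $\|\mathcal T\|\le1$ and $\|(\lambda I-\mathcal T)^{-1}\|\le R$ for all $|\lambda|=1$. Then $\rho(\mathcal T)\le1-1/R$ and $N(\mathcal T)\le8R$.*

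PROOF. Every eigenvalue has distance at least $1/R$ from the unit circle, which gives the first assertion. For $\sigma=1+1/R$,

$$(\lambda I-\mathcal T)^{-1}=\big[I+(\sigma-1)\lambda(\lambda I-\mathcal T)^{-1}\big](\sigma\lambda I-\mathcal T)^{-1},$$

and the bracket has norm at most 2. For a unit vector $x$, Parseval's identity therefore gives

$$(\ell+1)\|\mathcal T^\ell x\|^2\le\sum_{j\ge0}\|\mathcal T^jx\|^2\le4\sum_{j\ge0}\sigma^{-2j-2}\le2R.$$

Take $\ell=\lfloor8R\rfloor$. $\square$

THEOREM 4.2. *Let $A$ be Hermitian positive definite. Put $\mu=\lambda_{\min}(A)$ and $K=2\lambda_{\max}(A)/\mu$, and assume $K\le\kappa^2$. Choose*

$$\delta=(K\kappa)^{-1/3},\qquad \alpha=\frac\mu\delta,\qquad \beta=\frac{k_{\min}^2}{\mu K\delta},\qquad \varepsilon=\frac{K\delta^4}{\mu}.$$

*Then the HSS iteration for (1.2) satisfies*

$$\rho(\mathcal T)\le1-\tfrac1{20}(K\kappa)^{-1/3},\qquad N(\mathcal T)\le160\,(K\kappa)^{1/3}.$$

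PROOF. The assumption gives $K\delta^2\le1$, and hence $\varepsilon\lambda_{\max}(A)\le\frac12$. The spectrum of $A_\varepsilon/\alpha$ therefore lies in $[\delta,K\delta]\subset[\delta,1/\delta]$.

Each singular value $k$ of $B$ determines a plane invariant under $\mathcal S_\Lambda$, spanned by one flux vector and one pressure vector. The pressure vector is an eigenvector of $\mathcal H_\Lambda$ with eigenvalue $d$, where

$$s=\frac{k^2}{\alpha\beta}\ge K\delta^2,\qquad d=K\delta^3s\le\frac1\delta.$$

Call the plane *low* if $d<\delta$. On a low plane $s<1/(K\delta^2)$, so the angle $\theta\in(0,\pi)$ of the rotation $\varphi(\mathcal S_\Lambda)$ satisfies

$$\sin^2\theta=\frac{4s}{(1+s)^2}\ge\min\{s,1/s\}\ge K\delta^2.\tag{4.1}$$

By Lemma 4.1, it is enough to rule out the existence of $|\lambda|=1$ and a unit vector $x$ with

$$\|(\lambda I-\mathcal T)x\|=\eta\delta,\qquad \eta\le\tfrac1{20}.$$

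Given such a pair, put $y=\varphi(\mathcal S_\Lambda)x$ and $w=(I+\mathcal H_\Lambda)^{-1}y$. Then $\|y\|=1$, $\mathcal Tx=y-2\mathcal H_\Lambda w$, and

$$4w^*\mathcal H_\Lambda w=1-\|\mathcal Tx\|^2\le2\eta\delta.\tag{4.2}$$

Write $y=y'+y''$, where $y''$ is the projection onto the span of the pressure vectors of the low planes. On the orthogonal complement of that span, $\mathcal H_\Lambda$ has spectrum in $[\delta,1/\delta]$. On this interval $(1+z)^2\le4z/\delta$, so (4.2) gives

$$\|y'\|^2\le2\eta.\tag{4.3}$$

To estimate $y''$, consider

$$v=\big(\lambda\varphi(\mathcal S_\Lambda)^{-1}-I\big)y=(\lambda I-\mathcal T)x-2\mathcal H_\Lambda w.$$

Let $\Pi$ be the orthogonal projector onto the sum of the low planes. The eigenvalues of $\mathcal H_\Lambda$ on the flux space and on the low pressure vectors are at most $K\delta$. Thus $\|\Pi\mathcal H_\Lambda w\|^2\le K\delta\,w^*\mathcal H_\Lambda w$, and

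$$\|\Pi v\|\le\delta\sqrt K\,\big(\eta+\sqrt{2\eta}\big).\tag{4.4}$$

In one low plane, let $y_1$ and $y_2$ be the flux and pressure coordinates of $y$, and let $\tilde v$ be the component of $v$. In the orthonormal coordinates $(y_1\pm iy_2)/\sqrt2$, the matrix $\lambda\varphi(\mathcal S_\Lambda)^{-1}-I$ is diagonal. Its entries $\lambda e^{\pm i\theta}-1$ are $2\sin\theta$ apart, so one has modulus at least $\sin\theta$. It follows that

$$|y_2|\le|y_1|+\sqrt2\,\|\tilde v\|/\sin\theta.$$

Taking Euclidean norms over all low planes and using (4.1), (4.3) and (4.4), we obtain

$$\|y''\|\le\sqrt{2\eta}+\sqrt2\big(\eta+\sqrt{2\eta}\big)<0.84.$$

Then $\|y\|^2<0.1+0.84^2<1$, a contradiction. $\square$

## 5 Lower bounds.

One might hope to lower the exponent again with higher order stabilization, a grad-div term, another mass matrix, or more flux variables. We first show that for constant coefficients none of these helps. The main step is an estimate at a single frequency that is independent of the (1,1) block and of its order.

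LEMMA 5.1. *Let $A$ be Hermitian positive semidefinite of order $q$, let $b$ be a row vector with $\|b\|^2=s$, and let $d\ge0$. Put*

$$H=\begin{bmatrix}A&0\\0&d\end{bmatrix},\qquad S=\begin{bmatrix}0&b^*\\-b&0\end{bmatrix}.$$

*If $0<\gamma<1$, $s\notin(\gamma^2,\gamma^{-2})$ and $d\notin(\gamma,\gamma^{-1})$, then the spectral radius $\varrho$ of $\varphi(H)\varphi(S)$ is at least $1-30\gamma$.*

PROOF. We may assume $\gamma\le\frac15$. Put $\lambda_0=1/\varphi(\gamma)$ and $c=\varphi(d)$, so that $|c|\ge1/\lambda_0\ge1-2\gamma$. If $s=0$, then $c$ is an eigenvalue and we are done.

Let $s>0$. In each eigenspace of $A$, choose an orthonormal basis in which $b$ annihilates all vectors but at most one. The annihilated vectors are common eigenvectors of $H$ and $S$, and deleting them does not increase $\varrho$. We may therefore assume

$$\varphi(H)=E=\operatorname{diag}(c_1,\dots,c_q,c),\qquad c_1<\dots<c_q,\qquad s_j=|b_j|^2>0.$$

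From now on we use only that the entries of $E$ lie in $[-1,1]$ and that $|c|\ge1/\lambda_0$. Replacing $E$ by $-E$ and reordering if necessary, we arrange that $c>0$ if $s\le\gamma^2$, and $c<0$ if $s\ge\gamma^{-2}$. By continuity, we may also assume that no $c_j$ equals $0$ or $-c$.

The eigenvalues $\lambda_1,\dots,\lambda_{q+1}$ of $E\varphi(S)$ are the zeros of

$$\chi(\lambda)=\det\big(\lambda(I+S)-E(I-S)\big)=\big[\lambda-c+(\lambda+c)F(\lambda)\big]\prod_{j=1}^q(\lambda-c_j),$$

where

$$F(\lambda)=\sum_{j=1}^q s_j\frac{\lambda+c_j}{\lambda-c_j}.$$

We have $\chi(c_j)=2s_jc_j(c_j+c)\prod_{i\ne j}(c_j-c_i)$. Hence $\chi$ has a zero in every interval $(c_{j-1},c_j)$ that contains neither $0$ nor $-c$. For each such $j$ with $2\le j\le q-1$, match one zero in that interval with $c_j$. At most five zeros remain unmatched.

For $\lambda>1$, consider the positive function

$$Q(\lambda)=\frac{\chi(\lambda)}{\prod_{j<q}(\lambda-c_j)}=(\lambda-c)(\lambda-c_q)+(\lambda+c)(\lambda-c_q)F(\lambda).$$

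Each matched pair contributes a negative amount to its logarithmic derivative, so

$$\frac{Q'(\lambda)}{Q(\lambda)}=\sum_{i=1}^{q+1}\operatorname{Re}\frac1{\lambda-\lambda_i}-\sum_{j<q}\frac1{\lambda-c_j}\le\frac5{\lambda-\varrho}.\tag{5.1}$$

On the other hand, every term of $(\lambda-c_q)F(\lambda)$ is positive and increasing for $\lambda>1$. Thus $Q'\ge(\lambda-c_q)(1+F)$, and

$$\frac{Q'(\lambda)}{Q(\lambda)}\ge\frac{1+F}{\lambda-c+(\lambda+c)F}=\frac1{\lambda-c\,\varphi(F)}.\tag{5.2}$$

At $\lambda=\lambda_0$ we have $s\gamma\le F\le s/\gamma$. Consequently $F\le\gamma$ if $s\le\gamma^2$, and $F\ge1/\gamma$ if $s\ge\gamma^{-2}$. In both cases our choice of sign gives $c\,\varphi(F)\ge\lambda_0^{-2}$. Combining (5.1) and (5.2) yields

$$\varrho\ge5\lambda_0^{-2}-4\lambda_0\ge5(1-4\gamma)-4\big(1+\tfrac52\gamma\big)=1-30\gamma.\qquad\square$$

The next lemma limits the number of frequency scales on which a difference operator can be of moderate size.

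LEMMA 5.2. *Let $P$ be a nonnegative trigonometric polynomial of degree at most $r$ with $P(0)=0$, and let $M\ge1$ and $\theta_0>0$. At most $\log_2M+6r$ of the points $\theta_j=2^j\theta_0\le\pi$, $j\ge0$, satisfy $1/M\le P(\theta_j)\le M$.*

PROOF. Assume $P\not\equiv0$. By the Fejér–Riesz theorem, $\sqrt{P(\theta)}$ is a constant multiple of $|e^{i\theta}-1|$ times at most $r-1$ further factors $|e^{i\theta}-z|$.

Put $x_j=|e^{i\theta_j}-1|$. Call $j$ exceptional if $\frac12|1-z|<x_j<2|1-z|$ for one of these $z$. Since $x_{j+1}/x_j\ge\sqrt2$, at most $4(r-1)$ indices are exceptional. For all other indices and each $z$,

$$\tfrac12\max\{x_j,|1-z|\}\le|e^{i\theta_j}-z|\le2\max\{x_j,|1-z|\}.$$

If $j<l$ are not exceptional, it follows that

$$\sqrt{P(\theta_l)/P(\theta_j)}\ge4^{-(r-1)}x_l/x_j\ge2^{\,l-j-2r+1}.$$

When both values of $P$ lie in $[1/M,M]$, this forces $l-j\le\log_2M+2r-1$. So at most $\log_2M+2r$ nonexceptional indices qualify. $\square$

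Consider now a translation-invariant discretization on $h\mathbb Z^D$, with one pressure and any number of flux unknowns per cell. As in [5], its convergence factor $\varrho$ is the supremum of the spectral radius of the symbol of $\mathcal T$, over frequencies whose components lie between $k_{\min}$ and $k_{\max}=\pi/h$. Again $\kappa=k_{\max}/k_{\min}$.

THEOREM 5.3. *Suppose that the symbols of $A$ and $C$ are positive semidefinite. Suppose also that $BB^*$ and $C$ annihilate constants and couple only cells at most $r$ grid steps apart. The coefficients and the number of flux unknowns may depend on $h$ in any way. Then, for all $\alpha,\beta>0$,*

$$\varrho\ge1-30\cdot16^r\,\kappa^{-1/3}.$$

*If $C=O$, then $\varrho\ge1-30\cdot8^r\,\kappa^{-1/2}$.*

PROOF. At the frequencies $(\theta,\dots,\theta)/h$, the symbols $s(\theta)$ of $BB^*/(\alpha\beta)$ and $d(\theta)$ of $C/\beta$ satisfy the hypotheses of Lemma 5.2. Take $\theta_0=hk_{\min}=\pi/\kappa$. There are more than $\log_2\kappa$ points $\theta_j$.

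Put $\gamma=16^r\kappa^{-1/3}$, which we may assume to be less than one. The number of points with $s\in[\gamma^2,\gamma^{-2}]$ or $d\in[\gamma,\gamma^{-1}]$ is at most

$$3\log_2(1/\gamma)+12r=\log_2\kappa.$$

Lemma 5.1 applies at a remaining point. If $C=O$, only $s$ has to be counted, and the same argument works with $\gamma=8^r\kappa^{-1/2}$. $\square$

For $k_{\min}=2\pi$, the proof uses only actual nonzero frequencies of the periodic grid on the unit cube. The bounds then hold for the corresponding matrices with the constant modes removed.

The hypothesis on constants is natural for the Poisson equation. If the symbol of $A$ is bounded and that of $C+BA^{-1}B^*$ tends to zero at frequency zero, then the symbols of $B$ and $C$ vanish there. The hypothesis cannot be dropped: for $A=\alpha I$ and $C=\beta I$ one has $\mathcal T=O$.

The faster rate has a price. With the parameters of Theorem 3.4, the matrices $BB^*+\alpha\beta I$ and $\varepsilon BB^*+\beta I$ have condition numbers $O(h^{-4/3})$ and $O(h^{-1/3})$. The inner matrix in [5] has condition number $O(h^{-1})$. This increase is unavoidable in the class of Theorem 5.3.

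COROLLARY 5.4. *In the setting of Theorem 5.3, let $\kappa_S$ and $\kappa_H$ be the ratios of the largest to the smallest value, over all frequencies, of the symbols of $BB^*+\alpha\beta I$ and $C+\beta I$. Then*

$$1-\varrho\le30\max\big\{(\pi r/\kappa)\sqrt{\kappa_S},\ (\pi r/\kappa)^2\kappa_H\big\}.$$

*For fixed $r$ and $k_{\min}$, a gap $1-\varrho$ of order $h^{1/3}$ thus requires $\max\{\kappa_S,\kappa_H\}$ to be at least of order $h^{-4/3}$.*

PROOF. We have $s(0)=s'(0)=0$ and $0\le s\le\kappa_S$. Bernstein's inequality gives $|s''|\le r^2\kappa_S$, so $s(\theta_0)\le(r\theta_0)^2\kappa_S$. Likewise $d(\theta_0)\le(r\theta_0)^2\kappa_H$. Apply Lemma 5.1 at $\theta_0=\pi/\kappa$, with $\gamma$ equal to the displayed maximum. The claim is trivial if this maximum is at least one. $\square$

Without translation invariance we work with the halving time. In the next lemma $\Lambda$ may be any positive diagonal matrix, and $B_\Lambda$, $C_\Lambda$ denote the scaled blocks in $\mathcal S_\Lambda$, $\mathcal H_\Lambda$.

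LEMMA 5.5. *Let $B$ have full row rank, let $G=B_\Lambda B_\Lambda^*$, and let $C_\Lambda\psi=d\psi$ with $\|\psi\|=1$. Then, with $1/0=\infty$,*

$$\frac1{4N(\mathcal T)}\le\min\{d,1/d\}+\min\{\psi^*G\psi,\ \psi^*G^{-1}\psi\}^{1/2}.$$

PROOF. Denote the right side by $\eta$, and let $y=(0,\psi)$. We have

$$\|(\varphi(\mathcal S_\Lambda)-I)y\|^2\le4\psi^*G\psi,\qquad \|(\varphi(\mathcal S_\Lambda)+I)y\|^2=4\psi^*(I+G)^{-1}\psi\le4\psi^*G^{-1}\psi.$$

Also $\varphi(\mathcal H_\Lambda)y=\varphi(d)y$ and $1-|\varphi(d)|\le2\min\{d,1/d\}$. Hence $\|\mathcal Ty-\omega y\|\le2\eta$ for $\omega=1$ or $\omega=-1$. Since $\mathcal T$ is a contraction, $\|\mathcal T^\ell y\|\ge1-2\ell\eta$. $\square$

THEOREM 5.6. *Let $A$ be any Hermitian positive semidefinite matrix, let $B$ have singular values $0<k_1\le\dots\le k_m$, and let $\alpha,\beta>0$.*

*(i) If $C=O$, then $N(\mathcal T)\ge\frac14\kappa^{1/2}$.*

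*(ii) Suppose that, for some $\Gamma\ge1$ and $\nu>0$, we have $k_{i+1}\le\Gamma k_i$ for all $i$ and $\nu BB^*\le C\le\Gamma^2\nu BB^*$. Then*

$$N(\mathcal T)\ge\tfrac18\,\Gamma^{-7/3}\kappa^{1/3}.$$

PROOF. Scaling the two blocks changes neither $\kappa$ nor $\Gamma$, so we may take $\alpha=\beta=1$. For (i), one of $k_1$ and $1/k_m$ is at most $\kappa^{-1/2}$. Apply Lemma 5.5 to the corresponding eigenvector of $BB^*$.

For (ii), put $\gamma=(\Gamma/\kappa)^{1/3}$. The claim is trivial unless $\gamma<1$. The intervals

$$(\gamma,\ 1/\gamma)\qquad\text{and}\qquad\big(\sqrt{\gamma/\nu},\ 1/\sqrt{\gamma\nu}\big)$$

have endpoint ratios $\gamma^{-2}$ and $\gamma^{-1}$. If they covered all the $k_i$, we would have $\kappa<\Gamma\gamma^{-3}=\kappa$. So some $k_i$ lies in neither.

Let $d$ be the $i$th smallest eigenvalue of $C$, with unit eigenvector $\psi$. The minimax principle gives $\nu k_i^2\le d\le\Gamma^2\nu k_i^2$, and hence $\min\{d,1/d\}\le\Gamma^2\gamma$. Furthermore,

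$$\psi^*BB^*\psi\le d/\nu\le\Gamma^2k_i^2,\qquad \psi^*(BB^*)^{-1}\psi\le\Gamma^2\nu/d\le\Gamma^2/k_i^2.$$

Lemma 5.5 now yields $1/(4N(\mathcal T))\le2\Gamma^2\gamma$. $\square$

For the standard finite difference Dirichlet problem on the unit cube, the spacing condition holds with $\Gamma=2$. Whenever $\Gamma$ and the condition number of $A$ stay bounded, Theorems 4.2 and 5.6 show that the least halving time for (1.2) has exact order $\kappa^{1/3}$.

Our last result allows the shift in the original div-grad system to vary arbitrarily from one unknown to the next. This includes every symmetric diagonal scaling.

THEOREM 5.7. *Let $A=I$ and $C=O$, let $B$ have full row rank, and put $L=BB^*$. Suppose that the diagonal entries of the orthogonal projector $P$ onto $\ker B$ are at least $\vartheta>0$. Then, for every positive diagonal $\Lambda$,*

$$N(\mathcal T)\ge\frac14\Big(\frac{\vartheta\min_iL_{ii}}{k_{\min}^2}\Big)^{1/4}.$$

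*For the standard staggered discretization of the Dirichlet problem on the unit cube in dimension $D\ge2$, this gives $N(\mathcal T)\ge h^{-1/2}/9$.*

PROOF. Assume that $N=N(\mathcal T)$ is finite. The Neumann series gives $\|(I-\mathcal T)^{-1}\|\le2N$. By (2.2),

$$\Lambda^{1/2}\mathcal A^{-1}\Lambda^{1/2}=2(I+\mathcal S_\Lambda)^{-1}(I-\mathcal T)^{-1}(I+\mathcal H_\Lambda)^{-1},$$

so this matrix has norm at most $4N$. The diagonal blocks of $\mathcal A^{-1}$ are $P$ and $L^{-1}$. Hence the largest flux shift and the smallest pressure shift satisfy

$$\alpha_{\max}\le4N/\vartheta,\qquad \beta_{\min}\le4Nk_{\min}^2.$$

Lemma 5.5, applied to a dominant eigenvector of $G$, gives $\|G\|\le16N^2$. At an index $i$ with pressure shift $\beta_{\min}$, we conclude that

$$L_{ii}\le\alpha_{\max}\beta_{\min}G_{ii}\le256N^4k_{\min}^2/\vartheta.$$

In the grid problem, every flux unknown lies on the boundary of a grid square. The circulation around that square is a vector in $\ker B$ with at most four nonzero entries, all $\pm1$. We may therefore take $\vartheta=\frac14$. Finally, $L_{ii}=2D/h^2$ and $k_{\min}^2\le D\pi^2$. $\square$

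## 6 Conclusions.

The exponent $1/2$ found in [5] is tied to the zero (2,2) block. With that block, no choice of the (1,1) block shortens the halving time below order $\kappa^{1/2}$. For the Dirichlet grid problem in two or more dimensions, no diagonal scaling does so either.

Moving a fraction of order $h^{4/3}$ of the Laplacian into the (2,2) block gives an equivalent system and lowers the exponent to $1/3$. This is the limit for constant-coefficient formulations with one pressure per cell, bounded stencils that annihilate constants, and scalar shifts.

The reduction in the number of steps comes with a worse conditioned inner system, to the extent that Corollary 5.4 requires. It lowers the order of the total work when the cost of an inner solve is insensitive to the shift, as it is for fast Poisson solvers. We have not tried to sharpen the constants in Sections 4 and 5. In particular, the true dependence on the stencil width in Theorem 5.3 remains open.
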